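\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}
\usepackage{nicefrac}

\newcommand{\half}{\nicefrac{1}{2}}
\newcommand{\imp}{\rightarrow}
\newcommand{\sneg}{{\sim}}
\newcommand{\pre}{\mathrm{pre}}
\newcommand{\post}{\mathrm{post}}
\newcommand{\G}{\mathcal{G}}
\renewcommand{\phi}{\varphi}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{Consistency by Conversation in Paraconsistent Epistemic Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We ask which public announcements of the paraconsistent epistemic logic S5LFI1 can be made without its inconsistency operator $\bullet$. We allow a sequence of $\bullet$-free announcements, which may mention auxiliary atoms about which no agent initially has information. Such a sequence can replace the announcement of $\alpha$ in all models iff $\alpha$ is equivalent to a formula in which $\bullet$ occurs only under knowledge operators. For a formula of that shape, of modal depth $d$ and length $n$, it suffices to use $d+2$ announcements and $\lceil\log_2 3n\rceil$ auxiliary atoms. For $d\geq1$ and at least two agents, $d+2$ steps are necessary in the worst case, even with $\bullet$-free update models that change facts. In the worst case $\Omega(\log n)$ auxiliary atoms are necessary, however many announcements are made. We also determine what the users of a database can establish by their own $\bullet$-free assertions, when all valuations are initially possible and the auxiliary atoms are private. They can establish that an atom is consistent iff at least two of them read it.
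\end{abstract}

\section{Introduction}

How does one say that something is not contradictory? In the Logic of Paradox LP \cite{priest}, no sentence will do. Whatever holds when $p$ is just true still holds when $p$ is both true and false. This is known as the `just true' problem, and the familiar remedies add something to the logic. Beall \cite{beall} adds non-logical rules. The Logics of Formal Inconsistency \cite{cc} add a connective: LFI1 is LP with an operator $\bullet$, and $\neg\bullet p$ says that $p$ is consistent.

Paraconsistent logics have also been given a dynamics. Girard and Tanaka \cite{gt} add public announcements to LP. Ongaratto and van Ditmarsch \cite{ovd} add action models and factual change to epistemic LFI1, so that contradictions can be acquired and resolved. They use $\bullet$ inside actions, for instance to inform an agent that an earlier announcement was reliable. It is natural to ask whether actions need this operator. A speaker is not confined to one sentence, and her first sentence changes what her second one rules out.

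In fact, two sentences of epistemic LP can already exclude a contradiction. Suppose that Bill knows the value of $p$ and that nobody knows anything about $q$. We announce that $p$ and $q$ are materially equivalent, and then that Bill knows whether $q$. If $p$ were contradictory, the first announcement would have taught Bill nothing about $q$, and the second could not have been made. So everybody learns that $p$ is consistent. What the second announcement reports is that disjunctive syllogism has worked for Bill.

Classical announcements and action models are closed under composition \cite{bms}, and so are the announcements of LFI1 \cite[Section 4]{ovd}. In those settings a sequence achieves no more than one step. The closest precedent we know for the failure of this property is due to van Ditmarsch, French and Hales \cite{dfh}. They show, in two-valued logic, that two announcements of positive (that is, universal) formulas need not amount to one. Our fragment is a different one, since it can state ignorance, and we determine what any given number of steps can achieve.

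\paragraph*{Our contributions.}
Call a formula \emph{plain} if it is an epistemic formula without $\bullet$. We work with equivalence relations, and we allow auxiliary atoms such as $q$ above. We show that $k$ plain announcements can replace exactly the announcements at level $k$ of a syntactic hierarchy, and that $k$ plain update models can test no further formulas (Theorem~\ref{levels}). Up to equivalence, the union of the levels consists of the formulas in which $\bullet$ occurs only under knowledge, and membership in it is decidable (Theorem~\ref{characterization}). For such formulas we determine the worst-case number of announcements exactly, given two or more agents, and the worst-case number of auxiliary atoms up to a constant factor (Theorems~\ref{upper}, \ref{rounds} and \ref{atoms}). Finally, we characterize the information states of a database that its users can reach by their own plain assertions (Theorem~\ref{database}).

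Three ideas in the proofs come from elsewhere. Replacing negations by thresholds is a device from circuit complexity \cite{berkowitz}, where Markov \cite{markov} proved a logarithmic bound on the number of negations. The relations used for Theorem~\ref{rounds} refine the directed simulations of Kurtonina and de Rijke \cite{kr}. The last step of Theorem~\ref{atoms} is the argument of Yao and Rivest \cite{yr} on multihead automata.

\paragraph*{Overview of the paper.}
Section~\ref{logic} recalls the logic and defines conversations. Section~\ref{convey} determines what they convey, and Section~\ref{lower} proves the two lower bounds. Section~\ref{assertions} treats conversations among the agents themselves, with an application to lying.

\section{The logic S5LFI1 and its plain updates}\label{logic}

\subsection{Preliminaries}

We use the semantics of \cite{ovd}, with $\bot$ taken as primitive.

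\begin{definition}[Language]
Fix a countably infinite set $P$ of atoms and a finite non-empty set $N$ of agents. Formulas are given by
\[\alpha ::= \bot \mid p \mid \neg\alpha \mid \bullet\alpha \mid (\alpha\land\alpha) \mid K_i\alpha \qquad (p\in P,\ i\in N).\]
We abbreviate $\top:=\neg\bot$, $\alpha\lor\beta:=\neg(\neg\alpha\land\neg\beta)$, $\hat K_i\alpha:=\neg K_i\neg\alpha$, $\circ\alpha:=\neg{\bullet}\alpha$, $\sneg\alpha:=\neg\alpha\land{\circ}\alpha$ and $\alpha\imp\beta:=\sneg\alpha\lor\beta$, and $\leftrightarrow$ is implication in both directions. A formula is \emph{plain} if it does not contain $\bullet$. It is \emph{covered} if every occurrence of $\bullet$ is in the scope of some $K_i$. Its \emph{length} is its number of symbols, and its \emph{depth} is the nesting depth of the $K_i$. All four notions refer to the unabbreviated formula.
\end{definition}

\begin{definition}[Semantics]
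A \emph{model} $M=\langle S,\{\sim_i\}_{i\in N},\vartheta\rangle$ has an equivalence relation $\sim_i$ on $S$ for each agent and a valuation $\vartheta_s:P\to\{0,\half,1\}$ for each state. We put $\vartheta_s(\bot)=0$ and
\[
\begin{array}{ll}
\vartheta_s(\neg\alpha)=1-\vartheta_s(\alpha), & \vartheta_s(\alpha\land\beta)=\min\{\vartheta_s(\alpha),\vartheta_s(\beta)\},\\[2pt]
\vartheta_s(K_i\alpha)=\min\{\vartheta_t(\alpha):t\sim_i s\},\quad & \vartheta_s(\bullet\alpha)=1 \text{ if }\vartheta_s(\alpha)=\half,\text{ and }0\text{ otherwise}.
\end{array}
\]
The formula $\alpha$ \emph{holds} at $s$, notation $M,s\vDash\alpha$, if $\vartheta_s(\alpha)\neq0$. Otherwise it \emph{fails} at $s$. Two formulas are \emph{equivalent} if they hold at the same states of every model.
\end{definition}

The relation $\vDash$ obeys the classical clauses for $\land,\lor,\imp,\sneg,K_i$ and $\hat K_i$. The De Morgan laws and double negation preserve values. So every plain formula has a \emph{negation normal form}, built from $\top$, $\bot$ and the literals $p,\neg p$ by $\land,\lor,K_i,\hat K_i$. We take plain formulas to be in this form whenever convenient.

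For valuations, $v\sqsubseteq v'$ means that $v'(p)\in\{v(p),\half\}$ for all atoms $p$. Equivalently, every literal that holds under $v$ holds under $v'$.

\begin{definition}[Updates]
An \emph{update model} $U=\langle E,\{\sim_i\}_{i\in N},\pre,\post\rangle$ has a finite set $E$ of actions, equivalence relations on $E$, and formulas $\pre(e)$ and $\post(e)(p)$, where $\post(e)(p)=p$ for all but finitely many $p$. It is \emph{plain} if all these formulas are plain. The states of $M\otimes U$ are the pairs $(s,e)$ with $M,s\vDash\pre(e)$. They are related componentwise, and $\vartheta_{(s,e)}(p)=\vartheta_s(\post(e)(p))$. The \emph{announcement} of $\alpha$ has one action, with precondition $\alpha$, and changes no atom. Its result is the restriction $M|\alpha$ of $M$ to the states where $\alpha$ holds.
\end{definition}

Plain formulas contain no dynamic modalities. This matters, because the announcement formula $[p]r$ is equivalent to $p\imp r$ \cite[Section 4]{ovd}, which LP cannot express.

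\subsection{Conversations}

Let $Q$ be a finite set of \emph{auxiliary atoms}, disjoint from $P$. Write $V_Q$ for the set of valuations $Q\to\{0,\half,1\}$, and $\dot u$ for the one with constant value $\half$. The model $M^Q$ has states $(s,u)\in S\times V_Q$, called the \emph{copies} of $s$. The state $(s,u)$ evaluates $P$ by $\vartheta_s$ and $Q$ by $u$, and $(s,u)\sim_i(t,u')$ iff $s\sim_i t$. One may think of the auxiliary atoms as cards that nobody has seen.

\begin{definition}[Conveying and testing]
Let $\alpha$ be a formula over $P$. A \emph{conversation} is a sequence $\phi_1,\dots,\phi_k$ of plain formulas over $P\cup Q$, for some $Q$. It \emph{conveys} $\alpha$ if for all $M$ and $s$,
\[M,s\vDash\alpha\quad\text{iff}\quad\text{some copy of $s$ is a state of } M^Q|\phi_1|\cdots|\phi_k.\]
A sequence $U_1,\dots,U_k$ of plain update models over $P\cup Q$ \emph{tests} $\alpha$ if there is a set $F$ of sequences of actions such that for all $M$ and $s$, we have $M,s\vDash\alpha$ iff $M^Q\otimes U_1\otimes\dots\otimes U_k$ has a state $(s,u,e_1,\dots,e_k)$ with $(e_1,\dots,e_k)\in F$.
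\end{definition}

Suppose that a conversation conveys $\alpha$. The relations of $M^Q$ ignore the second coordinate. Hence, by induction, every formula over $P$ has the same value at a surviving copy of $s$ as at $s$ in $M|\alpha$. In this sense the conversation replaces the announcement. Testing is a weaker demand, as it says nothing about what is true or known afterwards.

\subsection{Example}

\begin{example}\label{first}
Take three states, in which $p$ has the values $0,\half,1$. Bill ($b$) can tell them apart and Anne ($a$) cannot. Let $Q=\{q\}$. The table lists the values of $q$ at the surviving copies during the conversation of the introduction.
\[
\begin{array}{l|ccc}
 & p=0 & p=\half & p=1\\ \hline
\text{initially} & 0,\half,1 & 0,\half,1 & 0,\half,1\\
\text{after }(\neg q\lor p)\land(q\lor\neg p) & 0,\half & 0,\half,1 & \half,1\\
\text{after }K_bq\lor K_b\neg q & 0,\half & \text{none} & \half,1
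\end{array}
\]
Anne learns $\circ p$, and she does not learn whether $p$. One plain announcement cannot do this. By induction, a plain formula that holds at $(s,u)$ in the initial model also holds at the $u$-copy of the middle state.
\end{example}

\section{What conversations convey}\label{convey}

\subsection{A hierarchy of announcements}

\begin{definition}[Levels]
Let $\G_0=\emptyset$, and let $\G_{k+1}$ be given by
\[\beta::=\top\mid\bot\mid p\mid\neg p\mid\beta\land\beta\mid\beta\lor\beta\mid\hat K_i\beta\mid K_i\beta\mid K_i(\gamma\imp\beta)\qquad(\gamma\in\G_k).\]
The \emph{guards} of a formula of $\G_{k+1}$ are the antecedents $\gamma$ introduced by the last clause, including those that occur inside other guards.
\end{definition}

Thus $\G_1$ consists of the plain formulas in negation normal form, $\G_k\subseteq\G_{k+1}$, and all guards of a formula of $\G_{k+1}$ belong to $\G_k$. The first lemma stores each guard in the set of surviving copies.

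\begin{lemma}\label{simulation}
Let $\alpha\in\G_k$ have at most $2^{|Q|}$ distinct guards, where $Q\neq\emptyset$. Then a conversation of length $k$ over $P\cup Q$ conveys $\alpha$.
\end{lemma}

\begin{proof}
Let $\Gamma$ be the set of guards of $\alpha$. Choose distinct valuations $u_\gamma:Q\to\{0,1\}$ for $\gamma\in\Gamma$. Let $\nu_\gamma$ be the disjunction of the literals over $Q$ that fail under $u_\gamma$. Then $\nu_\gamma$ fails under $u\in V_Q$ iff $u=u_\gamma$. For $\beta$ with guards in $\Gamma$, define the plain formula $\beta^*$ by
\[(K_i(\gamma\imp\delta))^*=K_i(\nu_\gamma\lor\delta^*),\]
letting $*$ fix constants and literals and commute with the other clauses. The conversation is
\[\phi_j=\bigwedge_{\gamma\in\Gamma\cap\G_j}(\nu_\gamma\lor\gamma^*)\quad(1\leq j<k),\qquad\phi_k=\alpha^*.\]

For $0\leq j<k$, obtain $M_j$ from $M^Q$ by removing the states $(s,u_\gamma)$ with $\gamma\in\Gamma\cap\G_j$ and $M,s\nvDash\gamma$. We claim that for all states $(s,u)$ of $M_j$ and all $\beta\in\G_{j+1}$ with guards in $\Gamma$,
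\begin{equation}\label{star}
M_j,(s,u)\vDash\beta^*\quad\text{iff}\quad M,s\vDash\beta.
\end{equation}
We use induction on $\beta$. The propositional cases are immediate. The cases $K_i\delta$ and $\hat K_i\delta$ follow because every state $t$ keeps the copy $(t,\dot u)$. Finally, $K_i(\nu_\gamma\lor\delta^*)$ holds at $(s,u)$ iff $\delta^*$ holds at all states $(t,u_\gamma)$ of $M_j$ with $t\sim_i s$. As $\gamma\in\G_j$, the pair $(t,u_\gamma)$ is in $M_j$ iff $M,t\vDash\gamma$. So, by the inductive hypothesis, the condition is $M,s\vDash K_i(\gamma\imp\delta)$.

Now $M_0=M^Q$, and (\ref{star}) gives $M_{j-1}|\phi_j=M_j$ for $1\leq j<k$. It also shows that $M_{k-1}|\phi_k$ contains a copy of $s$ iff $M,s\vDash\alpha$.
\end{proof}

\begin{remark}
The constants can be avoided, so that the conversation is in the language $\neg,\land,K_i$ alone. Reserve one more valuation $Q\to\{0,1\}$, enlarging $Q$ if necessary, and let $\nu$ be its clause. Then $K_i\nu$ fails throughout each $M_j$, and $q\lor\neg q$ holds throughout.
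\end{remark}

For the converse, we count levels in the usual reduction of dynamic modalities.

\begin{lemma}\label{pullback}
Let $U$ be a plain update model with an action $e$, and let $\beta\in\G_k$. There is $\beta^e\in\G_{k+1}$ such that, for all $M$ and all states $(s,e)$ of $M\otimes U$,
\[M\otimes U,(s,e)\vDash\beta\quad\text{iff}\quad M,s\vDash\beta^e.\]
\end{lemma}

\begin{proof}
The translation fixes constants and commutes with $\land$ and $\lor$. It sends $p$ and $\neg p$ to the negation normal forms of $\post(e)(p)$ and $\neg\post(e)(p)$. Further,
\[
\begin{array}{rcl}
(\hat K_i\delta)^e&=&\bigvee_{f\sim_i e}\hat K_i(\pre(f)\land\delta^f),\\[3pt]
(K_i\delta)^e&=&\bigwedge_{f\sim_i e}K_i(\pre(f)\imp\delta^f),\\[3pt]
(K_i(\gamma\imp\delta))^e&=&\bigwedge_{f\sim_i e}K_i((\pre(f)\land\gamma^f)\imp\delta^f).
\end{array}
\]
Correctness follows by induction from the definition of $M\otimes U$. For the level, use induction on $k$ and then on $\beta$. The new guards are in $\G_k$, since $\pre(f)\in\G_1\subseteq\G_k$ and since $\gamma\in\G_{k-1}$ gives $\gamma^f\in\G_k$.
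\end{proof}

\begin{theorem}[Levels]\label{levels}
For every formula $\alpha$ and every $k\geq1$, the following are equivalent:
\begin{enumerate}
\item a conversation of length $k$ conveys $\alpha$;
\item a sequence of $k$ plain update models tests $\alpha$;
\item $\alpha$ is equivalent to a formula of $\G_k$.
\end{enumerate}
\end{theorem}

\begin{proof}
Announcements are update models, so 1 implies 2. By Lemma~\ref{simulation}, 3 implies 1.

Assume 2. For a sequence $(e_1,\dots,e_k)\in F$, put $\varepsilon_k=\pre(e_k)$ and $\varepsilon_j=\pre(e_j)\land(\varepsilon_{j+1})^{e_j}$ for $j<k$. By Lemma~\ref{pullback}, $\varepsilon_1$ belongs to $\G_k$ and holds at $(s,u)$ iff the sequence can be executed there. Let $\varepsilon$ be the disjunction of these formulas $\varepsilon_1$ over $F$. Then $\alpha$ holds at $s$ iff $\varepsilon$ holds at some copy of $s$ in $M^Q$.

It remains to remove $Q$. For $u\in V_Q$, let $\beta^u$ replace a literal over $Q$ by $\top$ or $\bot$ according to $u$. Let it fix the other literals and the constants, and commute with $\land$ and $\lor$. With $u'$ ranging over $V_Q$, put
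\[(\hat K_i\delta)^u=\bigvee_{u'}\hat K_i\delta^{u'},\qquad(K_i\delta)^u=\bigwedge_{u'}K_i\delta^{u'},\qquad(K_i(\gamma\imp\delta))^u=\bigwedge_{u'}K_i(\gamma^{u'}\imp\delta^{u'}).\]
This translation preserves levels, and $M^Q,(s,u)\vDash\beta$ iff $M,s\vDash\beta^u$. So $\alpha$ is equivalent to $\bigvee_u\varepsilon^u\in\G_k$.
\end{proof}

\subsection{Covered formulas}

\begin{theorem}[Upper Bounds]\label{upper}
A covered formula $\alpha$ of depth $d$ and length $n$ is conveyed by a conversation of length $d+2$ with $\lceil\log_2 3n\rceil$ auxiliary atoms.
\end{theorem}

\begin{proof}
By Lemma~\ref{simulation}, it suffices to find an equivalent formula in $\G_{d+2}$ with at most $3n$ distinct guards.

The \emph{components} of a formula are the atoms and the formulas $K_i\delta$ that occur in it outside the scope of any knowledge operator. The two \emph{indicators} of an atom $p$ are $p$ and $\neg p$. Those of $K_i\delta$ are $K_i\delta$ and $K_i\sneg\neg\delta$. The latter holds iff $K_i\delta$ has value $1$. In both cases the value is determined by which indicators hold.

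For each indicator $\tau$ of an atom or $K_i$-subformula of $\alpha$ of depth $j$, we construct an equivalent $\bar\tau\in\G_{j+1}$, by induction on $j$.

\noindent\textbf{Base Case.} For an atom, take $\bar\tau=\tau$.

\noindent\textbf{Inductive Case.} Let $K_i\delta$ have depth $j$, and let $I$ be the set of indicators of the components of $\delta$. For $0\leq r\leq|I|$, put
\[T_r=\bigvee_{Y\subseteq I,\ |Y|=r}\ \bigwedge_{\tau\in Y}\bar\tau.\]
This formula is in $\G_j$ and says that at least $r$ members of $I$ hold. The members of $I$ that hold at a state form the set $X$ iff at least $|X|$ of them hold and none outside $X$ does. Hence
\[K_i\Big(T_{|X|}\imp\bigvee_{\tau\in I\setminus X}\bar\tau\Big)\ \in\ \G_{j+1}\]
says that the set $X$ is realized at no $i$-accessible state. The realized set determines the value of $\delta$. For the first indicator of $K_i\delta$, take the conjunction of these formulas over the sets $X$ that give $\delta$ the value $0$. For the second, use the sets that give it the value $0$ or $\half$. This completes the construction.

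Since $\alpha$ is covered, it is built from its components and $\bot$ by $\neg$ and $\land$. So it is equivalent to a combination by $\land,\lor$ of constants, literals, components $K_i\delta$ and negated components $\neg K_i\delta$. We have translated $K_i\delta$. The formula $\neg K_i\delta$ holds iff the second indicator $\tau$ of $K_i\delta$ fails. As $\tau$ is constant on $\sim_i$-classes, this is expressed by $K_i(\bar\tau\imp\bot)\in\G_{d+2}$.

A subformula $K_i\delta$ contributes one guard $T_0$, and at most two more for each component of $\delta$. A component of $\alpha$ contributes at most one further guard. Each occurrence of an atom or a $K_i$-formula serves as a component just once, so there are at most $3n$ guards.
\end{proof}

\begin{definition}[Twins]
Two states are \emph{twins} if they are $\sim_i$-related for every agent $i$. A formula $\alpha$ is \emph{twin-monotone} if, for all twins $s,t$ of any model $M$ with $\vartheta_s\sqsubseteq\vartheta_t$, $M,s\vDash\alpha$ implies $M,t\vDash\alpha$.
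\end{definition}

Every formula of $\G_k$ is twin-monotone. Indeed, it is a combination by $\land,\lor$ of constants, literals, and formulas beginning with $K_i$ or $\hat K_i$, and the last have equal values at twins. This is the only obstacle to conveying a formula.

\begin{theorem}[Characterization]\label{characterization}
For every formula $\alpha$, the following are equivalent:
\begin{enumerate}
\item some conversation conveys $\alpha$;
\item some finite sequence of plain update models tests $\alpha$;
\item $\alpha$ is twin-monotone;
\item $\alpha$ is equivalent to a covered formula.
\end{enumerate}
It is decidable whether $\alpha$ satisfies these conditions.
\end{theorem}

\begin{proof}
Theorem~\ref{levels} and the preceding observation lead from 1 to 2 and from 2 to 3. Theorem~\ref{upper} leads from 4 to 1. Assume 3.

Let $v$ assign values to the atoms of $\alpha$, and let $\mu$ assign values to all its subformulas of the form $K_i\delta$. The truth tables then give each subformula $\delta$ a value $\delta[v,\mu]$. Call $(v,\mu)$ \emph{good} if $\alpha[v,\mu]\neq0$ and $\delta[v,\mu]\geq\mu(K_i\delta)$ for all subformulas $K_i\delta$.

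Let $\lambda_v$ be the conjunction of the literals that hold under $v$. Let $\sigma_\mu$ say that each subformula $\kappa=K_i\delta$ has the value $\mu(\kappa)$. We can take $\sigma_\mu$ to be covered, as the values $0,\half,1$ are expressed by $K_i\sneg\kappa$, $K_i{\bullet}\kappa$ and $K_i\sneg\neg\kappa$. Put
\[\alpha'=\bigvee_{(v,\mu)\text{ good}}(\lambda_v\land\sigma_\mu).\]
If $\alpha$ holds at $s$, the actual values at $s$ form a good pair, by reflexivity. So $\alpha'$ holds at $s$.

Conversely, let $M,s\vDash\lambda_v\land\sigma_\mu$ with $(v,\mu)$ good. Add to $M$ a new twin $t$ of $s$, which evaluates the atoms of $\alpha$ by $v$ and the others as $s$ does. By induction, each subformula $\delta$ keeps its values at the old states and has the value $\delta[v,\mu]$ at $t$. The only case to check is $K_i\delta$. There the minimum over the class of $s$ is unchanged, because $\delta[v,\mu]\geq\mu(K_i\delta)$. So $\alpha$ holds at $t$. Since $\vartheta_t\sqsubseteq\vartheta_s$, it holds at $s$ in the new model, and therefore in $M$. This proves 4.

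Finally, $\alpha'$ is computable from $\alpha$, and the conditions hold iff $\alpha\leftrightarrow\alpha'$ is valid. Validity in S5LFI1 is decidable \cite[Section 2.3]{ovd}.
\end{proof}

In many card games every fact is known to some player. In such models the obstacle disappears.

\begin{corollary}
Assign an agent $i(p)$ to each atom $p$, and consider only the models in which the value of each $p$ is constant on $\sim_{i(p)}$-classes. On these models every formula is conveyed by a conversation of length two.
\end{corollary}

\begin{proof}
The formula $\bullet\beta$ is equivalent to $\beta\land\neg\beta$, and $\neg{\bullet}\beta$ to $\sneg\beta\lor\sneg\neg\beta$. By simultaneous induction, every $\alpha$ and $\neg\alpha$ is therefore equivalent to a formula built from constants and literals by $\sneg,\land,\lor,K_i,\hat K_i$. Move $\sneg$ inwards by the classical dualities. If $\lambda$ is $p$ or $\neg p$, then $\sneg\lambda$ is equivalent on our models to $K_{i(p)}(\lambda\imp\bot)$. The resulting formula is in $\G_2$, and Lemma~\ref{simulation} applies.
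\end{proof}

\subsection{Example}

\begin{example}\label{reliable}
The reliability check of \cite[Section 3.4]{ovd} has two actions, with preconditions $\bullet p$ and $\circ p$. The first is equivalent to the plain formula $p\land\neg p$. The second is not twin-monotone, so no sequence of plain updates tests it, even with factual change. In between lies $K_b{\circ}p$. It is equivalent to $K_b((p\land\neg p)\imp\bot)$, and it is conveyed by announcing $\neg q\lor(p\land\neg p)$ and then $K_b\neg q$. By Example~\ref{first}, one announcement does not suffice.
\end{example}

\section{Lower bounds}\label{lower}

\subsection{The number of announcements}

Fix two agents $a,b$ and two atoms $p,r$. Let $\theta_0=p$, and for $j\geq1$ let
\[\theta_j=K_a(\theta_{j-1}\imp r)\quad(j\text{ odd}),\qquad\theta_j=K_b(\theta_{j-1}\imp\neg r)\quad(j\text{ even}).\]
Writing $\theta_d=K_i\delta$, put $\alpha_d=\hat K_i\sneg\delta$. This formula is covered, has depth $d$, and holds iff $\theta_d$ fails.

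\begin{theorem}[Announcements]\label{rounds}
Suppose that there are at least two agents, and let $d\geq1$. No sequence of at most $d+1$ plain update models tests $\alpha_d$, whatever the number of auxiliary atoms.
\end{theorem}

\begin{proof}
By Theorem~\ref{levels}, it suffices to show that $\alpha_d$ has no equivalent in $\G_{d+1}$.

\medskip\noindent\textbf{The model.} Consider a multigraph with a vertex $O$ in layer $0$, and vertices $A_j,B_j$ in layer $j$ for $1\leq j\leq d+1$. Its edges carry values for $(p,r)$. Between a vertex $x$ of layer $j-1$ and a vertex $y$ of layer $j$ there are:
\begin{itemize}
\item a \emph{high} edge, with values $(\half,\half)$;
\item a \emph{low} edge, with values $(0,0)$ for odd $j$ and $(0,1)$ for even $j$, unless $(x,y)=(B_{j-1},B_j)$;
\item a \emph{middle} edge, with values $(\half,0)$, only if $(x,y)=(O,A_1)$.
\end{itemize}
The states of the model are the edges. Two edges are $a$-related if they share their endpoint in an odd layer, and $b$-related if they share their endpoint in an even layer. Other agents have the relation of $a$, and other atoms have the value $0$.

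For $j\geq1$, whether $\theta_j$ holds at an edge depends only on its endpoint with the parity of $j$. Among the edges at a vertex of layer $j$, the consequent in $\theta_j$ fails exactly at the low and middle edges leading to layer $j-1$. So $\theta_1$ fails at $A_1$, because of the middle edge, and holds at $B_1$. For $j>1$, the vertex $A_j$ has a low edge to $B_{j-1}$, whereas the only low edge down from $B_j$ leads to $A_{j-1}$. By induction, $\theta_j$ fails at $A_j$ and holds at $B_j$.

\medskip\noindent\textbf{The relations.} For $k\geq1$, let $\leq_k$ consist of the identity on vertices together with
\[B_j\leq_kA_j\ \text{ if }k\leq j,\qquad A_j\leq_kB_j\ \text{ if }k\leq j+1.\]
For edges between the same two layers, let $e\preceq_ke'$ if $\vartheta_e\sqsubseteq\vartheta_{e'}$ and each endpoint of $e$ is $\leq_k$ the corresponding endpoint of $e'$. If $x\leq_ky$, then:
\begin{description}
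\item[Forth] for each edge $f$ at $x$ there is an edge $f'$ at $y$ with $f\preceq_kf'$;
\item[Back] for each edge $f'$ at $y$ there is an edge $f$ at $x$ with $f\preceq_kf'$ and, if $k>1$, $f'\preceq_{k-1}f$.
\end{description}
For Forth, take the high edge from $y$ to the other endpoint of $f$.

For Back, note that if $k>1$, the converse of $\leq_k$ is included in $\leq_{k-1}$. So it suffices to find $f\preceq_kf'$, with the same values as $f'$ if $k>1$. Let $z$ be the other endpoint of $f'$. If an edge of the same kind joins $x$ and $z$, take it. Otherwise $x=B_j$, $y=A_j$ and $k\leq j$, and there are two cases. If $f'$ is low, then $z=B_{j\pm1}$. Take the low edge from $B_j$ to $A_{j\pm1}$, and note that $A_{j\pm1}\leq_kB_{j\pm1}$ because $k\leq j$. If $f'$ is the middle edge, then $j=k=1$. Take the low edge from $B_1$ to $O$.

\medskip\noindent\textbf{Preservation.} If $e\preceq_ke'$, then every $\beta\in\G_k$ that holds at $e$ holds at $e'$. We use induction on $k$ and then on $\beta$. The propositional cases are immediate, the case $\hat K_i\delta$ uses Forth, and the case $K_i\delta$ uses Back. Suppose that $K_i(\gamma\imp\delta)$ holds at $e$, and that $\gamma\in\G_{k-1}$ holds at $f'\sim_ie'$. Back gives $f\sim_ie$ with $f'\preceq_{k-1}f$ and $f\preceq_kf'$. Then $\gamma$ holds at $f$, hence $\delta$ holds at $f$, and hence $\delta$ holds at $f'$.

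\medskip
Let $e$ and $e'$ be the high edges joining $A_{d+1}$ to $A_d$ and to $B_d$, respectively. Then $e\preceq_{d+1}e'$, but $\alpha_d$ holds at $e$ and fails at $e'$.
\end{proof}

Together with Theorem~\ref{upper} and Example~\ref{reliable}, this gives the following.

\begin{corollary}
With at least two agents, for every $k\geq1$ some formula is conveyed by $k+1$ plain announcements and is not tested by any $k$ plain update models.
\end{corollary}

\subsection{The number of auxiliary atoms}

One might hope to save auxiliary atoms by talking longer. As in the muddy children puzzle, the round in which something happens could carry information. The main step below shows that, on the models we construct, the round carries no information beyond the current set of survivors.

\begin{theorem}[Auxiliary Atoms]\label{atoms}
There are covered one-agent formulas $\rho_m$, of depth $2$ and length $O(m^4)$, such that for all sufficiently large $m$, every conversation conveying $\rho_m$ uses more than $\frac12\log_3m$ auxiliary atoms.
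\end{theorem}

\begin{proof}
Let $L=2m^4$, and take atoms $p_1,\dots,p_{2L}$. For $0\leq t\leq2L$, let $v_t$ give $p_1,\dots,p_t$ the value $\half$ and all other atoms of $P$ the value $0$. For a word $x\in\{0,1\}^L$, let $M_x$ have the states
\[S_x=\{0,2,4,\dots,2L\}\cup\{2r-1:x_r=1\},\]
with valuation $v_t$ at $t$ and with universal relations. The formula $\xi_r=\hat K_a(p_{2r-1}\land\sneg p_{2r})$ holds in $M_x$ iff $x_r=1$.

Divide a word into $2m$ \emph{blocks} of length $m^3$. Call it \emph{mirrored} if it has the form $w_1\cdots w_mw_m\cdots w_1$. Let $\rho_m=K_a\bigwedge(\xi_r\leftrightarrow\xi_{r'})$, where $(r,r')$ ranges over the $m^4$ pairs of places that must agree in a mirrored word. Suppose that $\phi_1,\dots,\phi_k$ conveys $\rho_m$, and that $H=3^{|Q|}$ satisfies $H^2\leq m$. We derive a contradiction for large $m$.

\medskip\noindent\textbf{Configurations.} All states of $M_x^Q$ are twins. By twin-monotonicity, the survivors after each round are closed upwards under $\sqsubseteq$ in $S_x\times V_Q$. Let $h^x_j(u)$ be the least $t$ such that $(t,u)$ survives $j$ rounds, or $\infty$ if there is none. We call each $u\in V_Q$ a \emph{head}, and each map $h:V_Q\to\{0,\dots,2L,\infty\}$ a \emph{configuration}. The $H$ heads start at $0$ and never move left. The word $x$ is mirrored iff some value of $h^x_k$ is finite.

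For plain $\beta$, any configuration $h$ and $0\leq t\leq2L$, define $h,t,u\Vdash\beta$ as follows. Literals are evaluated by $v_t$ and $u$, the constants and $\land,\lor$ as usual, and
\[
\begin{array}{lcl}
h,t,u\Vdash K_i\beta&\text{iff}&h,h(u'),u'\Vdash\beta\text{ for all $u'$ with }h(u')<\infty,\\[2pt]
h,t,u\Vdash\hat K_i\beta&\text{iff}&h,2L,\dot u\Vdash\beta.
\end{array}
\]
This relation does not depend on a word. By induction on $\beta$, it is preserved when $t$ increases and $h$ increases pointwise. Moreover, for $h=h^x_j$ it agrees with $\vDash$ at all survivors after round $j$. This is again an induction on $\beta$, using twin-monotonicity: every survivor lies above a survivor $(h(u'),u')$ and below the survivor $(2L,\dot u)$.

Let $g_j(h,u)$ be the least $t\geq h(u)$ with $h,t,u\Vdash\phi_j$, or $\infty$ if there is none. It follows that
\begin{equation}\label{step}
h^x_j(u)=\min\{t\in S_x\cup\{\infty\}:t\geq g_j(h^x_{j-1},u)\}.
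\end{equation}

\medskip\noindent\textbf{Locality.} Say that a head at $2r-1$ or $2r$ is in the block of the $r$-th letter. Treat $0$ and $\infty$ as two extra blocks without letters. If $h^z_{j-1}=h^x_{j-1}$, and $z$ agrees with $x$ on all blocks occupied in $h^x_j$, then $h^z_j=h^x_j$. Indeed, if the threshold in (\ref{step}) is even or infinite, it is the new position for both words. If it is $2r-1$, the new position depends only on the $r$-th letter, and lies in the block of that letter.

\medskip\noindent\textbf{Timing.} Suppose that $h^x_{j-1}=h\neq h^x_j$. We claim that $h^y_{j'}\neq h$ for all words $y$ and all $j'\geq j$. Some state $(h(u),u)$ is removed in round $j$ on $x$, so $h,h(u),u\nVdash\phi_j$. If $h^y_{j'}=h$, then $(h(u),u)$ survives round $j$ on $y$, so $h^y_{j-1},h(u),u\Vdash\phi_j$. But $h^y_{j-1}\leq h$, which contradicts the monotonicity of $\Vdash$. Hence all words that leave a given configuration leave it in the same round.

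\medskip\noindent\textbf{Counting.} We can now follow \cite{yr}. Round $j$ is a \emph{crossing} of $x$ if some head changes block in it. The \emph{trace} of $x$ is the list of the pairs $(h^x_{j-1},h^x_j)$ at its crossings. By Timing, words with the same trace have their crossings in the same rounds. So their heads occupy the same blocks at all times. There are $(2L+2)^H$ configurations and at most $H(2m+1)$ crossings. As $H^2\leq m$, the number of traces is $2^{O(m^2\log m)}$, independently of $k$.

An index $l\in\{1,\dots,m\}$ is \emph{compared} on $x$ if at some time one head is in block $l$ and another is in block $2m+1-l$. Since heads never move left, an ordered pair of heads does this for at most one $l$. There are fewer than $m$ such pairs, so every word has an index that is not compared.

Classify the $2^{m^4}$ mirrored words by their least such index $l$, their trace, and their blocks $w_{l'}$ with $l'\neq l$. There are at most $m\cdot2^{O(m^2\log m)}\cdot2^{m^4-m^3}$ classes. For large $m$, two distinct mirrored words $x,y$ thus lie in the same class. Let $z$ be $x$ with block $2m+1-l$ taken from $y$. Then $z$ is not mirrored. It agrees with $x$ outside block $2m+1-l$, and with $y$ outside block $l$.

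Put $\pi(j)=y$ if block $2m+1-l$ is occupied in $h^x_j$, and $\pi(j)=x$ otherwise. As $l$ is not compared, $z$ agrees with $\pi(j)$ on all blocks occupied in $h^{\pi(j)}_j$. We show by induction that $h^z_j=h^{\pi(j)}_j$. This is clear for $j=0$. For $j>0$, we have
\[h^z_{j-1}=h^{\pi(j-1)}_{j-1}=h^{\pi(j)}_{j-1},\]
because $\pi$ changes only at a crossing $j$, where $h^x_{j-1}=h^y_{j-1}$. Locality completes the step. So $h^z_k$ is $h^x_k$ or $h^y_k$, and has a finite value. This is impossible, since $z$ is not mirrored.
\end{proof}

\section{Assertion, lying, and consistency}\label{assertions}

\subsection{Databases}

So far the announcements came from an external source. Following \cite{ovd}, we now represent agent $i$ saying $\phi$ by the announcement of $K_i\phi$. If $\phi$ is plain, we call this an \emph{assertion}.

\begin{definition}[Attainable sets]
A \emph{database} is a finite set $P_0$ of atoms with, for each agent $i$, a set $O_i\subseteq P_0$ of atoms that $i$ \emph{reads}. Its model has all three-valued valuations of $P_0$ as states, with $s\sim_it$ iff $s$ and $t$ agree on $O_i$. An atom is \emph{shared} if at least two agents read it. We may extend the database by finitely many auxiliary atoms, each read by exactly one agent. A set $T$ of valuations of $P_0$ is \emph{attainable} if, for some such extension and some finite sequence of assertions over its atoms, $T$ consists of the restrictions to $P_0$ of the surviving states.
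\end{definition}

\begin{theorem}[Assertions]\label{database}
A set $T$ is attainable iff it satisfies both of the following:
\begin{enumerate}
\item[(a)] $s\in T$ whenever, for each agent $i$, there is $t\in T$ with $t\sim_is$;
\item[(b)] $T$ is closed under changing the value of an unshared atom to $\half$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Necessity.} We show that the set $X$ of survivors always satisfies (a) and (b) in the extended database. This is true initially. Suppose that it is true of $X$, and that asserting $K_j\phi$ leaves $Y$.

If $s$ is related to a member of $Y$ for each agent, then $s\in X$ by (a). Also, $K_j\phi$ holds at $s$, since $s$ is $j$-related to a member of $Y$. So $Y$ satisfies (a).

For (b), fix an unshared atom $p$, and write $s'$ for $s$ with $p$ changed to $\half$. It suffices to show, by induction on plain $\beta$, that in the model on $X$, if $\beta$ holds at $s$ then it holds at $s'$. The propositional cases are immediate. If $i$ does not read $p$, then $s\sim_is'$, which settles $K_i$ and $\hat K_i$. If $i$ reads $p$, it suffices that $t\mapsto t'$ maps the $i$-class of $s$ in $X$ onto that of $s'$. It maps into that class by (b). Given $w\in X$ with $w\sim_is'$, let $t$ be $w$ with $p$ changed to $s(p)$. Then $t\sim_is$, and $t$ is related to $w$ for every other agent. So $t\in X$ by (a), and $t'=w$.

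The set $T$ of restrictions clearly inherits (b). For (a), suppose that for each $i$ some survivor $t_i$ agrees with $s$ on $O_i$. Extend $s$ by giving the auxiliary atoms of each $i$ their values in $t_i$. This extension survives, by (a) for the survivors.

\medskip\noindent\textbf{Sufficiency.} For each agent $i$ and each shared $p\in O_i$, choose another reader $j$ of $p$, and give her an auxiliary atom $q=q_{i,p}$. She asserts $K_j((\neg q\lor p)\land(q\lor\neg p))$. This removes exactly the states where one of $p,q$ has the value $0$ and the other has the value $1$.

For a set $T'$ of valuations of $P_0$, let $X(T')$ consist of the states that survive all these assertions and restrict to a member of $T'$. In the model on any $X(T')$, agent $i$ reads $p$, while $q_{i,p}$ can be varied within its constraint without her noticing. Hence $K_i\neg q_{i,p}$ holds iff $p$ has the value $0$, and $K_iq_{i,p}$ holds iff $p$ has the value $1$.

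For $t\in T$, let $\chi_{i,t}$ be the conjunction of the following formulas:
\begin{itemize}
\item the literals over $O_i$ that hold under $t$;
\item $K_i\neg q_{i,p}$, for the shared $p\in O_i$ with $t(p)=0$;
\item $K_iq_{i,p}$, for the shared $p\in O_i$ with $t(p)=1$.
\end{itemize}
It holds at $s$ iff, on $O_i$, the state $s$ arises from $t$ by changing some unshared atoms to $\half$. By (b), $K_i\bigvee_{t\in T}\chi_{i,t}$ therefore holds at $s$ iff $s$ agrees on $O_i$ with a member of $T$. Let the agents assert these formulas in turn. The survivors keep the form $X(T')$, and by (a) they end as $X(T)$. Every member of $T$ has an extension in $X(T)$, in which all auxiliary atoms have the value $\half$.
\end{proof}

If the agents may use $\bullet$, then (a) alone is necessary and sufficient. The proof of its necessity is unchanged, and each agent can describe the restriction of $T$ to $O_i$ directly. So (b) states exactly what they lose by giving up the operator.

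\begin{corollary}\label{two}
For $p\in P_0$, there is a non-empty attainable set on which $p$ is everywhere consistent iff at least two agents read $p$.
\end{corollary}

\begin{proof}
If $p$ is shared, then $\{s:s(p)\neq\half\}$ satisfies (a) and (b). If not, (b) puts a state with $s(p)=\half$ into every non-empty attainable set.
\end{proof}

\subsection{Example}

\begin{example}
In \cite[Section 6.2]{ovd}, Cath can assert first $K_cp$ and then $K_c\neg p$ about her card, because the state with $p=\half$ survives both assertions. Consider the version with equivalence relations, in which she is the only reader of $p$. By Corollary~\ref{two}, no previous exchange of assertions that leaves some state can deprive her of this lie.

Now suppose that Bill has also seen the card, and that Cath alone reads $q$. She says that $p$ and $q$ are materially equivalent, and he replies that he knows whether $q$. After that, asserting $K_cp$ and then $K_c\neg p$ leaves no state at all. Two assertions without $\bullet$ have made a contradiction about $p$ explosive again.
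\end{example}

\section{Conclusion}

Over equivalence relations, and given auxiliary atoms, conversations in epistemic LP replace exactly the LFI1 announcements that are equivalent to covered formulas. With at least two agents, a covered formula of depth $d\geq1$ takes $d+2$ announcements in the worst case. One of length $n$ takes $\Theta(\log n)$ auxiliary atoms in the worst case. Among the users of a database, establishing the consistency of an atom takes two readers.

Some questions remain. Our bounds count announcements and atoms, and we have not minimized the size of the announced formulas. We decide whether a formula can be conveyed at all, but we do not know whether the least number of announcements is computable. We have also not treated KB4 models, in which an agent's relation may be empty at a state.

\end{document}
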